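\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\title{A short proof of consensus and Zeno-freeness for an event-triggered
protocol with edge-based additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article revisits the event-triggered privacy preserving protocol of Liang,
Ding and Liu. The agents are single integrators on a fixed digraph with a
spanning tree, each edge carries white noise, and the gain decreases like
$t^{-\gamma}$ with $1/2<\gamma<1$. We give short proofs of their two theorems:
the disagreement tends to zero in every moment, and the inter-event times have
a positive infimum almost surely. Subtracting the accumulated noise turns the
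closed loop into an ordinary differential equation, which yields one inequality
on every sample path. Taking its $L^p$ norm proves the first theorem, including
the rate $t^{-p\gamma/2}$ for the $p$-th moment. Combining it with the H\"older
continuity of Brownian motion proves the second. No Lyapunov function, It\^o
formula, Jordan form or martingale inequality is needed.
\end{abstract}

\section{Introduction}
Agents that seek consensus reveal their states to their neighbors, and they
spend communication resources in doing so. The first concern has led to
protocols that perturb the messages \cite{Mo17,Xiong22}, and the second to
protocols that transmit only when an event occurs \cite{Seyboth13}. In
\cite{Liang23}, Liang, Ding and Liu combined the two for continuous-time
multi-agent systems (MASs). Assuming a spanning tree and a decreasing gain of
order $t^{-\gamma}$, $1/2<\gamma<1$, they established consensus in the $p$-th
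moment for all $p\ge2$ (their Theorem~1) and an almost surely (a.s.) positive
lower bound on the inter-event times (their Theorem~2). A journal version
appeared as \cite{Liang24}. We have not examined its proofs, and all comparisons
below refer to \cite{Liang23}.

The related analysis falls into two groups. The first treats white noise without
triggering. In \cite{Li09}, the gains that give mean square average consensus
are characterized, and in \cite{Tang15}, convergence rates are derived. In
\cite{Zong16,Cheng15}, mean square estimates on digraphs are obtained from
variation of constants, an induction along Jordan blocks and L'H\^opital's rule.
The second group treats triggering without white noise. In \cite{Shi11}, the
spread of the states is bounded under bounded disturbances, and convergence for
vanishing disturbances is deduced by restarting the bound at a late time. In
\cite{Seyboth13}, inter-event times are estimated by comparing a time-dependent
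threshold with the speed of the state.

When both features are present, the state has no finite speed and the triggering
error depends on the noise. For consensus, \cite{Liang23} passes to Jordan
coordinates, applies It\^o's formula to the $p$-th power of a norm, balances two
Young inequalities, and concludes with a comparison theorem and an asymptotic
lemma. For the inter-event times, it applies the Borel--Cantelli lemma to the
events that an interval is the shortest so far. Their probabilities are
estimated by the fourth moment rate and a conditional Burkholder--Davis--Gundy
inequality.

We show that the deterministic reasoning of the second group suffices once the
accumulated noise is subtracted from the state. This subtraction is classical.
It is the additive case of the Doss--Sussmann transformation
\cite{Doss77,Sussmann78}, and similar perturbed states are common in stochastic
approximation \cite{Kushner03}. Our contribution is the resulting proof, which
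has three parts and uses the same assumptions as \cite{Liang23}.

1) One pathwise inequality treats the noise and the triggering error alike. It
also shows that the solution exists for all time, which the convergence proof in
\cite{Liang23} takes for granted.

2) Its $L^p$ norm, used on $[0,t]$ and on $[t/2,t]$, gives consensus with the
rate found in \cite{Liang23}.

3) A H\"older bound with exponent $1/4$ puts the noise on the scale of the
triggering threshold. This bounds all inter-event times at once.

Section~\ref{Pro} describes the model, Section~\ref{Main} contains the results
and their proofs, and Section~\ref{Con} concludes. The protocol is unchanged, so
we refer to \cite{Liang23} for simulations.

{\bf Notations:} For $v\in\mathbb{R}^N$, let $\|v\|=\max_i|v_i|$ and
\[
D(v)=\max_i v_i-\min_i v_i .
\]
The spread $D$ is a seminorm, and $D(v)\le2\|v\|$. The vector of ones is
$\mathbf{1}_N$. For a random vector or scalar $X$, let
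$\|X\|_{L^p}=(\mathbb{E}\|X\|^p)^{1/p}$. The letters $c$ and $C$ denote positive
deterministic constants that may change at each occurrence. They depend only on
the weighted graph, the noise intensities and the gain. Constants $C_p$ may also
depend on $p$.

\section{Problem Statement}\label{Pro}
Consider $N$ agents with scalar states and dynamics
\begin{equation}\label{system}
\dot x_i(t)=u_i(t),
\end{equation}
started from a given $x(0)\in\mathbb{R}^N$. They communicate over a digraph
$\mathcal{G}$ without loops. An edge $(j,i)$ carries information from $j$ to $i$
and has weight $a_{ij}>0$. For all other pairs, $a_{ij}=0$. Write
$\mathcal{N}_i=\{j:a_{ij}>0\}$ and $d=\max_i\sum_j a_{ij}$. The Laplacian is
given by $(\Lap v)_i=\sum_j a_{ij}(v_i-v_j)$, so
\begin{equation}\label{Lv}
\|\Lap v\|\le d\,D(v).
\end{equation}

\begin{assumption}\label{A1}
$\mathcal{G}$ has a spanning tree, that is, some node has a directed path to
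every other node.
\end{assumption}

The assumption enters through the following standard fact. The Appendix proves
it by Doeblin's argument for stochastic matrices (see, e.g., \cite{Seneta81}).

\begin{lemma}\label{contract}
Under Assumption~\ref{A1}, there is $\lambda>0$ such that
$D(\ee^{-\tau\Lap}v)\le2\ee^{-\lambda\tau}D(v)$ for all $\tau\ge0$ and
$v\in\mathbb{R}^N$.
\end{lemma}

\section{Main Results}\label{Main}
We first recall the protocol of \cite{Liang23} and derive the pathwise
inequality. The two theorems then follow from it independently of each other.

\subsection{Controller design}
Agent $i$ broadcasts at the instants $t_{0,i}=0$ and
\begin{equation}\label{trigger}
t_{k+1,i}=\inf\{t>t_{k,i}:|x_i(t)-x_i(t_{k,i})|^2\ge a(t)\},
\end{equation}
where $\inf\emptyset=\infty$. Let $\tilde x_i(t)=x_i(t_{k,i})$ on
$[t_{k,i},t_{k+1,i})$, and let $e=\tilde x-x$. The control is
\begin{equation}\label{control}
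u_i(t)=a(t)\sum_{j\in\mathcal{N}_i}a_{ij}
\big(\tilde x_j(t)+\sigma_{ji}\eta_{ji}(t)-\tilde x_i(t)\big).
\end{equation}
Here $\sigma_{ji}>0$, and the white noises $\eta_{ji}$ are the formal
derivatives of independent standard Brownian motions $w_{ji}$.

\begin{assumption}\label{A2}
The gain $a:[0,\infty)\to[0,\infty)$ is nonincreasing and piecewise continuous,
and $t^\gamma a(t)$ has a finite positive limit as $t\to\infty$ for some
$\gamma\in(1/2,1)$.
\end{assumption}

In particular,
\begin{equation}\label{gain}
c(1+t)^{-\gamma}\le a(t)\le C(1+t)^{-\gamma},\qquad t\ge0.
\end{equation}

Collect the $w_{ji}$ in a vector $w$. Let $\varSigma$ be the matrix whose column
$(j,i)$ has the entry $a_{ij}\sigma_{ji}$ in row $i$ and zeros elsewhere, and
let $M(t)=\varSigma\int_0^t a\,dw$, taken with continuous paths. The closed loop
\eqref{system}, \eqref{control} is
\begin{equation}\label{loop}
x(t)=x(0)-\int_0^t a(u)\Lap\tilde x(u)\,du+M(t).
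\end{equation}

For each path of $M$, the solution is built event by event: hold $\tilde x$
fixed in \eqref{loop} until some agent triggers, update $\tilde x$, and repeat.
No agent triggers twice at one instant, because $x$ is continuous and $a$ is
locally bounded away from zero. This defines $x$ on $[0,T)$, where $T<\infty$
only if some agent triggers infinitely often before $T$. On $[0,T)$, rule
\eqref{trigger} gives
\begin{align}
\|e(t)\|&\le\sqrt{a(t)},\label{small}\\
|x_i(t_{k+1,i})-x_i(t_{k,i})|&\ge\sqrt{a(t_{k+1,i}+)},\label{move}
\end{align}
where the right limit allows for jumps of $a$.

For $s\le t$, denote the accumulated gain and noise by
\[
A(s,t)=\int_s^t a(u)\,du,\qquad R(s,t)=M(t)-M(s).
\]
For continuous $f\ge0$, the substitution $\tau=A(u,t)$ shows that
\begin{equation}\label{subst}
\int_s^t a(u)f(A(u,t))\,du\le\int_0^\infty f(\tau)\,d\tau .
\end{equation}

\begin{lemma}\label{path}
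Let Assumptions~\ref{A1} and~\ref{A2} hold. On every path, $T=\infty$, and for
all $0\le s\le t$,
\begin{multline}\label{key}
D(x(t))\le C\ee^{-\lambda A(s,t)}\big(D(x(s))+\|R(s,t)\|\big)\\
+C\int_s^t a(u)\ee^{-\lambda A(u,t)}\big(\sqrt{a(s)}+\|R(u,t)\|\big)\,du .
\end{multline}
\end{lemma}
{\bf Proof}.
Fix $s\le t<T$ and put $z(u)=x(u)+R(u,t)$ for $u\in[s,t]$. The term $M(u)$
cancels by \eqref{loop}, so $z$ is absolutely continuous. Since
$\tilde x=z-R(\cdot,t)+e$, for almost every $u$ we have
\[
\dot z(u)=-a(u)\Lap z(u)+a(u)\Lap\big(R(u,t)-e(u)\big).
\]
As $z(t)=x(t)$, variation of constants gives
\begin{multline*}
x(t)=\ee^{-A(s,t)\Lap}\big(x(s)+R(s,t)\big)\\
+\int_s^t a(u)\ee^{-A(u,t)\Lap}\Lap\big(R(u,t)-e(u)\big)\,du .
\end{multline*}
Apply $D$, and use Lemma~\ref{contract} and $\|e(u)\|\le\sqrt{a(s)}$. This
proves \eqref{key} for $t<T$.

Suppose $T<\infty$. Then $M$ is bounded on $[0,T]$, so \eqref{key} with $s=0$
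bounds $D(x)$ on $[0,T)$. By \eqref{Lv} and \eqref{small}, the integrand in
\eqref{loop} is bounded, so $x(t)$ converges as $t\uparrow T$. But some agent
has triggering instants increasing to $T$, and by \eqref{move} its states at
consecutive ones differ by at least $\sqrt{a(T)}>0$. This is a contradiction.
$\hfill\blacksquare$

\subsection{Convergence analysis}
The next statement is Theorem~1 of \cite{Liang23}, together with the rate that
appears in its proof.

\begin{theorem}\label{T1}
Apply the protocol \eqref{trigger}, \eqref{control} to \eqref{system}, under
Assumptions~\ref{A1} and~\ref{A2}. For every $x(0)$ and every $p\ge2$,
\[
\mathbb{E}\big[D(x(t))^p\big]=O(t^{-p\gamma/2})\qquad\text{as }t\to\infty.
\]
In particular, $\mathbb{E}|x_j(t)-x_i(t)|^p\to0$ for all $i,j$.
\end{theorem}
{\bf Proof}.
Let $s\le u\le t$. The vector $R(u,t)$ is centered Gaussian with covariance
$\varSigma\varSigma^T\int_u^t a^2$, and $\int_u^t a^2\le a(s)A(u,t)$. Hence
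\[
\|R(u,t)\|_{L^p}\le C_p\sqrt{a(s)}\sqrt{A(u,t)} .
\]
Put $m(t)=\|D(x(t))\|_{L^p}$ and take $L^p$ norms in \eqref{key}. On
$[0,\infty)$, the function $(1+\sqrt\tau)\ee^{-\lambda\tau}$ is bounded and
integrable. Minkowski's inequality and \eqref{subst} therefore give
\begin{equation}\label{moment}
m(t)\le C\ee^{-\lambda A(s,t)}m(s)+C_p\sqrt{a(s)} .
\end{equation}
The choice $s=0$ shows that $m$ is bounded. Now choose $s=t/2$ with $t\ge1$. By
\eqref{gain}, $A(t/2,t)\ge ct^{1-\gamma}$ and $a(t/2)\le Ct^{-\gamma}$. Since
$\gamma<1$, we obtain $m(t)=O(t^{-\gamma/2})$. $\hfill\blacksquare$

\begin{remark}
In \cite{Liang23}, the conclusion is also phrased for the disagreement
$\tilde\varepsilon(t)$ in Jordan coordinates. This is the image of $x(t)$ under
a fixed linear map that annihilates $\mathbf{1}_N$. Its norm is thus at most a
constant times $D(x(t))$, so it converges at the same rate. The proof also
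applies unchanged to a random initial state with $m(0)<\infty$.
\end{remark}

\subsection{Accuracy analysis}
The limit is identified as in \cite{Liang23}. Since $\Lap$ is singular, there is
$r\ne0$ with $r^T\Lap=0$. If $r^T\mathbf{1}_N$ were zero, Lemma~\ref{contract}
would give $r^Tr=r^T\ee^{-\tau\Lap}r\to0$ as $\tau\to\infty$. We may therefore
normalize $r^T\mathbf{1}_N=1$.

\begin{corollary}
Under Assumptions~\ref{A1} and~\ref{A2}, all states converge in $L^p$, for every
$p\ge2$, to one Gaussian variable with mean $r^Tx(0)$ and (possibly zero)
variance $r^T\varSigma\varSigma^Tr\int_0^\infty a^2$.
\end{corollary}
{\bf Proof}.
By \eqref{loop}, $r^Tx(t)=r^Tx(0)+r^T\varSigma\int_0^t a\,dw$. This converges in
$L^p$ to such a variable, because $\int_0^\infty a^2<\infty$. Moreover,
$|x_i(t)-r^Tx(t)|\le D(x(t))\sum_j|r_j|$, which tends to zero in $L^p$ by
Theorem~\ref{T1}. $\hfill\blacksquare$

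For $a(t)=(1+t)^{-\gamma}$, the integral equals $1/(2\gamma-1)$, which is the
factor stated in \cite{Liang23}.

\subsection{Zeno behavior analysis}
We use the H\"older continuity of Brownian motion in its textbook form
\cite[Ch.~I, Theorems~2.1 and~2.2]{Revuz99}. If $B$ is a finite-dimensional
standard Brownian motion on a bounded interval, then
\[
\sup_{\theta\ne\theta'}\frac{\|B(\theta)-B(\theta')\|}{|\theta-\theta'|^{1/4}}
\]
is finite a.s.\ and has finite moments of all orders. Only its finiteness is
needed for the next statement, which is Theorem~2 of \cite{Liang23}. Infima over
$k$ are taken over the indices with $t_{k,i}<\infty$.

\begin{theorem}\label{T2}
Apply the protocol \eqref{trigger}, \eqref{control} to \eqref{system}, under
Assumptions~\ref{A1} and~\ref{A2}. For every $x(0)$ and every agent $i$,
\[
\inf_k\,(t_{k+1,i}-t_{k,i})>0\qquad\text{a.s.}
\]
\end{theorem}
{\bf Proof}.
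The function $q(t)=\int_0^t a^2$ is continuous and strictly increasing, and it
is bounded because $\gamma>1/2$. Define $B$ by $B(q(t))=\int_0^t a\,dw$. It is
continuous and has independent centered Gaussian increments, with covariance
$(\theta'-\theta)I$ over $[\theta,\theta']$. So $B$ is a standard Brownian
motion on the bounded interval $[0,q(\infty))$. Hence there is a random variable
$K\ge0$, with all moments finite, such that
\begin{equation}\label{holder}
\|R(s,t)\|\le K\Big(\int_s^t a^2\Big)^{1/4}\quad\text{for all }0\le s\le t .
\end{equation}

Fix a path with $K<\infty$ and put $Z=1+K+D(x(0))$. By \eqref{holder},
$\|R\|\le CK$ everywhere. So \eqref{key} with $s=0$ and \eqref{subst} give
$D(x(t))\le CZ$ for all $t$. By \eqref{Lv} and \eqref{small}, also
$\|\Lap\tilde x(t)\|\le CZ$.

Let $s$ and $s+\Delta$ be consecutive triggering instants of agent $i$, with
$\Delta<1$. By \eqref{move}, \eqref{loop} and \eqref{holder},
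\begin{align*}
\sqrt{a(s+1)}&\le|x_i(s+\Delta)-x_i(s)|\\
&\le CZ\,a(s)\Delta+K\big(a(s)^2\Delta\big)^{1/4}\\
&\le CZ\sqrt{a(s)}\,\Delta^{1/4}.
\end{align*}
Since $a(s)\le Ca(s+1)$ by \eqref{gain}, the gain cancels and
$\Delta\ge cZ^{-4}$. Taking $c\le1$ covers the intervals with $\Delta\ge1$ as
well. Thus
\begin{equation}\label{dwell}
\inf_{i,k}\,(t_{k+1,i}-t_{k,i})\ge cZ^{-4}>0,
\end{equation}
as required. $\hfill\blacksquare$

Corollary~2 of \cite{Liang23} bounds the probability that one given interval has
length at most $\iota$ by $O(\iota^2)$ as $\iota\to0$. Estimate \eqref{dwell}
gives any power of $\iota$, for all intervals together, although we do not track
the constant.

\begin{corollary}
Under Assumptions~\ref{A1} and~\ref{A2}, for every $x(0)$ and every $n\ge1$,
\[
\mathbb{P}\Big\{\inf_{i,k}\,(t_{k+1,i}-t_{k,i})\le\iota\Big\}=O(\iota^n)
\qquad\text{as }\iota\downarrow0 .
\]
\end{corollary}
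{\bf Proof}.
By \eqref{dwell} and Markov's inequality, the probability is at most
$(\iota/c)^n\,\mathbb{E}Z^{4n}$, and $\mathbb{E}Z^{4n}<\infty$.
$\hfill\blacksquare$

\section{Conclusion}\label{Con}
We have reproved both theorems of \cite{Liang23}, under their original
assumptions, from the single inequality \eqref{key}. Each hypothesis has a
visible role. The spanning tree contracts the spread of the states. The
condition $\gamma<1$ makes the system forget its disagreement at time $t/2$ by
time $t$. The condition $\gamma>1/2$ places the whole noise history on a bounded
Brownian time interval, where one H\"older constant controls every inter-event
time.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{contract}}
The matrix $Q=dI-\Lap$ is nonnegative, with off-diagonal entries $a_{ij}$. Hence
\[
\ee^{-\tau\Lap}=\ee^{-d\tau}\sum_{n\ge0}\frac{\tau^nQ^n}{n!}
\]
is nonnegative. Its rows sum to one because $\Lap\mathbf{1}_N=0$, so it does not
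increase $D$.

Let $k$ be the root of a spanning tree. A path of length $n\ge0$ from $k$ to $i$
gives $(Q^n)_{ik}>0$. So all entries in column $k$ of $\ee^{-\Lap}$ are at least
some $\beta\in(0,1/2]$. Each entry of $\ee^{-\Lap}v$ then lies between
$\beta v_k+(1-\beta)\min_j v_j$ and $\beta v_k+(1-\beta)\max_j v_j$. Therefore
$D(\ee^{-\Lap}v)\le(1-\beta)D(v)$, and iteration gives
\[
D(\ee^{-\tau\Lap}v)\le(1-\beta)^{\lfloor\tau\rfloor}D(v)\le2(1-\beta)^\tau D(v).
\]
Take $\lambda=-\log(1-\beta)$. $\hfill\blacksquare$

\begin{thebibliography}{99}
\bibitem{Mo17}
Y. Mo and R. M. Murray, Privacy preserving average consensus, IEEE Transactions
on Automatic Control, 62(2), 753--765, 2017.

\bibitem{Xiong22}
Y. Xiong and Z. Li, Privacy-preserved average consensus algorithms with
edge-based additive perturbations, Automatica, 140, 110223, 2022.

\bibitem{Seyboth13}
G. S. Seyboth, D. V. Dimarogonas, and K. H. Johansson, Event-based broadcasting
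for multi-agent average consensus, Automatica, 49(1), 245--252, 2013.

\bibitem{Liang23}
L. Liang, R. Ding, and S. Liu, Event-triggered privacy preserving consensus
control with edge-based additive noise, arXiv:2303.10547, 2023.

\bibitem{Liang24}
L. Liang, R. Ding, S. Liu, and R. Su, Event-triggered privacy-preserving
consensus control with edge-based additive noise, IEEE Transactions on Automatic
Control, 7059--7066, 2024, doi:10.1109/TAC.2024.3390574.

\bibitem{Li09}
T. Li and J.-F. Zhang, Mean square average-consensus under measurement noises
and fixed topologies: Necessary and sufficient conditions, Automatica, 45(8),
1929--1936, 2009.

\bibitem{Tang15}
H. Tang and T. Li, Continuous-time stochastic consensus: Stochastic
approximation and Kalman--Bucy filtering based protocols, Automatica, 61,
146--155, 2015.

\bibitem{Zong16}
X. Zong, T. Li, and J.-F. Zhang, Consensus conditions of continuous-time
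multi-agent systems with time-delays and measurement noises, arXiv:1602.00069,
2016.

\bibitem{Cheng15}
L. Cheng, Y. Wang, W. Ren, Z.-G. Hou, and M. Tan, On convergence rate of
leader-following consensus of linear multi-agent systems with communication
noises, arXiv:1508.06927, 2015.

\bibitem{Shi11}
G. Shi and K. H. Johansson, Multi-agent robust consensus: Convergence analysis
and application, arXiv:1108.3226, 2011.

\bibitem{Doss77}
H. Doss, Liens entre \'equations diff\'erentielles stochastiques et ordinaires,
Annales de l'Institut Henri Poincar\'e B, 13(2), 99--125, 1977.

\bibitem{Sussmann78}
H. J. Sussmann, On the gap between deterministic and stochastic ordinary
differential equations, Annals of Probability, 6(1), 19--41, 1978.

\bibitem{Kushner03}
H. J. Kushner and G. G. Yin, Stochastic Approximation and Recursive Algorithms
and Applications, 2nd ed., Springer, 2003.

\bibitem{Seneta81}
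E. Seneta, Non-negative Matrices and Markov Chains, 2nd ed., Springer, 1981.

\bibitem{Revuz99}
D. Revuz and M. Yor, Continuous Martingales and Brownian Motion, 3rd ed.,
Springer, 1999.
\end{thebibliography}
\end{document}
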